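# Closed-form, almost unbiased inputs for the MCP-Mod approach with hybrid censored Weibull data of known shape

Claude

*Autonomous unpublished manuscript*

## Abstract

With time-to-event endpoints, the MCP-Mod approach to dose finding starts from estimates of the log scale at each dose and of their covariance matrix. The available small-sample corrections of these inputs remove terms of an asymptotic expansion. For the Weibull model with known shape and one scale per dose, we show that both corrections have closed-form, nonasymptotic versions. They cover type I, type II and hybrid censoring with deaths pooled over doses, and allow staggered entry under a mild condition on the exposure at each dose. At every sample size, the only remaining bias comes from the event that a dose has no deaths, and we compute it exactly. Under type I censoring, and under hybrid censoring of a single dose, no estimator has uniformly smaller absolute bias. Under hybrid censoring with common entry, with group sizes and target number of deaths proportional to the sample size $n$, the bias is exponentially small in $n$ and the covariance matrix equals the inverse Fisher information up to $O(n^{-2})$.

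## 1 Introduction

Preclinical dose-finding experiments often have only five to twenty-five animals per dose. The Multiple Comparison Procedures with Modeling Techniques (MCP-Mod) approach of Bretz et al. [1], as generalized by Pinheiro et al. [2], reduces such an experiment to one estimate per dose and a covariance matrix. Maximum likelihood usually supplies both, although its justification is asymptotic.

Diniz et al. [3] studied this problem for Weibull lifetimes with known shape, in experiments that end at the $r$th death or at time $L$, whichever comes first. They derived the corrections of Cox and Snell [4] and Firth [5], which aim at a bias of order $n^{-2}$, and second-order covariance matrices. In their simulations with heavy censoring, doses without deaths lowered the convergence rate of the Cox–Snell strategies to as little as 69%. This raises a question: how much of the bias is forced by the design, and can all the rest be removed without losing efficiency?

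Earlier work on bias in censored exponential and Weibull models also proceeds term by term. Pettitt et al. [6] applied Firth's method to exponential lifetimes. For unknown shape, Shen and Yang [7] obtained second- and third-order corrections, Makalic and Schmidt [8] an explicit Cox–Snell correction, and Staudt et al. [9] a correction for competing risks.

Exact results are of a different kind. For one type II censored sample, Epstein and Sobel [10] showed that the total time on test is gamma distributed, which makes unbiased estimation immediate. Childs et al. [11] and Su [12] obtained exact distributions of the maximum likelihood estimator (MLE) under hybrid and joint censoring. Under time censoring, Bartoszewicz [13] and Sengupta [14] studied unbiased estimation of survival probabilities, and Sengupta showed that the parameters of the two-parameter exponential model have no unbiased estimators. The closest analogue of our bias formula concerns a Poisson count $N$ with mean $z$: the digamma estimator $\psi(N+1)$ of $\log z$ has an exponential integral as its bias, as used by Grassberger [15]. This covers time-censored tests in which failed units are replaced, so that total exposure is fixed. Without replacement, deaths and exposure are both random and are dependent.

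Our main result is an exact moment identity for this dependent case, valid jointly over doses that share a stopping rule. Its first two derivatives give a bias correction and a covariance correction. To our knowledge, both the identity and the resulting estimators are new.

Section 2 describes the model, and Section 3 recalls what MCP-Mod requires. Section 4 states the results, Section 5 gives numerical values, and Section 6 discusses limitations. Proofs are in the supplementary material that follows the references.

## 2 Weibull model and censoring

There are $k$ doses, with $n_j\ge1$ subjects at dose $j$ and $n=\sum_j n_j$. The lifetimes $T_{ji}$ are independent, with survival function $\exp\{-(t/\lambda_j)^{1/\sigma}\}$ and $\sigma>0$ known. We estimate $\mu_j=\log\lambda_j$. The variable $X_{ji}=T_{ji}^{1/\sigma}$ is exponential with rate $\theta_j=e^{-\mu_j/\sigma}$.

Subject $(j,i)$ enters at calendar time $e_{ji}\ge0$ and can be followed for at most $L_{ji}\in(0,\infty]$. For $0\le t\le\infty$, put
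$$
\ell_{ji}(t)=\min\{(t-e_{ji})_+,\,L_{ji}\}^{1/\sigma}.
$$
At time $t$, the number of deaths, the total exposure, and the exposure of those who died are
$$
N_j(t)=\sum_i 1\{X_{ji}\le \ell_{ji}(t)\},\qquad
Y_j(t)=\sum_i\min\{X_{ji},\ell_{ji}(t)\},\qquad
V_j(t)=\sum_i X_{ji}1\{X_{ji}\le\ell_{ji}(t)\}.
$$

A *plan* assigns a closing date $b(\mathbf d)\in[0,\infty]$ to each vector $\mathbf d$ of death counts. We require that $b$ be nonincreasing in each coordinate and that $b(\mathbf 0)>0$. The study ends at
$$
\tau=\inf\{t\in[0,\infty]: t\ge b(\mathbf N(t))\}.
$$
A constant $b$ gives type I censoring. Hybrid censoring has $b(\mathbf d)=L$ if $\sum_jd_j<r$ and $b(\mathbf d)=0$ otherwise, and $L=\infty$ gives type II censoring. Stopping at the later of $L$ and the $r$th death [11] is also a plan, as is stopping after a given number of control deaths. By the *standard hybrid plan* we mean hybrid censoring with all $e_{ji}=0$ and all $L_{ji}=\infty$. This is the scheme of [3].

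Write $D_j,Y_j,V_j$ for the values of $N_j(t),Y_j(t),V_j(t)$ at $\tau$. The likelihood is proportional to $\prod_j\theta_j^{D_j}e^{-\theta_jY_j}$ [16]. Hence the MLE is $\widehat\mu_j=\sigma\log(Y_j/D_j)$, which is infinite when $D_j=0$. The Fisher information for $\boldsymbol\mu$ is $\mathbf K=\sigma^{-2}\operatorname{diag}(\mathbb E D_j)$.

Let $Y_j^0\in[0,\infty]$ be the final exposure that dose $j$ would have if none of its subjects ever died, and put $z_j=\theta_jY_j^0$. These quantities depend on the lifetimes at the other doses only. Given those lifetimes,
$$
\mathbb P(D_j=0\mid\text{other doses})=e^{-z_j},\qquad Y_j=Y_j^0\ \text{ on }\{D_j=0\}. \tag{1}
$$
We assume throughout that
$$
\mathbb E\log^2\min(1,Y_j^0)<\infty,\qquad j=1,\dots,k. \tag{2}
$$
In particular, the study cannot close before a dose has been opened. Condition (2) holds if every dose has a subject who enters at time 0. Under type I censoring it holds if every dose has a subject who enters before the closing date.

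## 3 MCP-Mod inputs

The general approach [2] uses an estimate $\mathbf m$ of $\boldsymbol\mu$, with a separate parameter for each dose, and a positive definite covariance estimate $\mathbf S$. The MCP-step looks for a dose-response signal through statistics $\mathbf c^\top\mathbf m/(\mathbf c^\top\mathbf S\mathbf c)^{1/2}$, with one contrast $\mathbf c$ for each candidate curve. The Mod-step fits a curve to $\mathbf m$ by generalized least squares with weight matrix $\mathbf S^{-1}$. We now construct such a pair.

## 4 Improved inference

Define
$$
A_j=\begin{cases}
0,& \text{if } D_j=0,\\
1/D_j,&\text{if the study is ended by a death at dose } j,\\
V_j/(D_jY_j),&\text{otherwise.}
\end{cases}
$$
In the last case, $A_j$ is the mean transformed lifetime of those who died, divided by the total exposure. With $\psi$ the digamma function, we propose
$$
\boxed{\ \mu_j^\star=\sigma\{\log Y_j-\psi(D_j+1)+A_j\},\qquad
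s_j^\star=\sigma^2\{\psi'(D_j+1)+A_j^2\},\ } \tag{3}
$$
and $\mathbf S^\star=\operatorname{diag}(s_j^\star)$. No iteration is needed. Almost surely $\boldsymbol\mu^\star$ is finite and $0<s_j^\star\le\sigma^2\pi^2/6$, even when some doses have no deaths.

### 4.1 An exact identity

Let $Z_1,\dots,Z_k$ be independent standard exponential variables, independent of the lifetimes, and put
$$
Y_j^\circ=Y_j+1\{D_j=0\}\,Z_j/\theta_j .
$$
Thus $Y_j^\circ=Y_j$, except that a dose without deaths is credited with the further exposure needed to produce one. This device is used only in the analysis.

**Theorem 1.** *Let*
$$
U_j(a)=\frac{\Gamma(D_j+1)}{\Gamma(D_j+1+a)}\,(1+aA_j)\,(\theta_jY_j^\circ)^a .
$$
*For every plan, all sample sizes, all parameter values and all $a_1,\dots,a_k>-1$,*
$$
\mathbb E\prod_{j=1}^kU_j(a_j)=1. \tag{4}
$$

The common stopping time makes the doses dependent, yet (4) factorizes as if they were independent. Theorem 1, and Theorems 2 and 3 below, extend by conditioning to random entry and dropout times that are independent of the lifetimes.

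### 4.2 Bias correction

Let $\mathcal E(z)=\int_z^\infty u^{-1}e^{-u}\,du$ be the exponential integral. It satisfies $\mathcal E(z)\le e^{-z}/z$ and $\mathcal E(\infty)=0$.

**Theorem 2.** *For every plan satisfying (2),*
$$
\mathbb E\mu_j^\star-\mu_j=-\sigma\,\mathbb E\,\mathcal E(z_j). \tag{5}
$$
*In particular, $\mu_j^\star$ is exactly unbiased if the plan guarantees a death at dose $j$.*

For example, the standard hybrid plan with $L=\infty$ and $r>n-n_j$ gives zero bias. Under type I censoring, if each subject at dose $j$ is censored with probability $p\in(0,1)$, the absolute bias is at most $\sigma p^{n_j}/\{n_j\log(1/p)\}$. By comparison, even without censoring, the Cox–Snell and Firth estimators have biases asymptotic to $-\sigma/(12n_j^2)$ and $\sigma/(24n_j^2)$.

On the hazard scale, the remainder disappears altogether.

**Corollary 1.** *Under the standard hybrid plan with $r\ge2$ and $n_j\ge2$, the statistic $D_j(1-A_j)/Y_j$ is exactly unbiased for $\theta_j$.*

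### 4.3 Covariance correction

Let $\gamma$ be Euler's constant, and put $\varepsilon_j^2=\mathbb E\{e^{-z_j}\log^2(1+Z_j/z_j)\}$. If $z_j$ is constant, then $\varepsilon_j^2\le2e^{-z_j}/z_j^2$.

**Theorem 3.** *For every plan satisfying (2),*
$$
\mathbb E(\mu_j^\star-\mu_j)^2=\mathbb E s_j^\star-2\sigma^2\,\mathbb E\int_{z_j}^\infty\frac{\gamma+\log u}{u}\,e^{-u}\,du. \tag{6}
$$
*For every fixed vector $\mathbf c$,*
$$
\Big|\big[\mathbb E\{\mathbf c^\top(\boldsymbol\mu^\star-\boldsymbol\mu)\}^2\big]^{1/2}-\big[\mathbb E\,\mathbf c^\top\mathbf S^\star\mathbf c\big]^{1/2}\Big|\le\sigma\sum_j|c_j|\varepsilon_j. \tag{7}
$$
*If the plan guarantees a death at every dose, then $\operatorname{Cov}(\boldsymbol\mu^\star)=\mathbb E\mathbf S^\star$ exactly, and so the $\mu_j^\star$ are uncorrelated.*

### 4.4 Optimality

We first ask whether the remainder (5) can be reduced. Suppose that $Y_j^0$ is a finite constant. This holds under type I censoring with finite follow-up. It also holds under hybrid censoring with $L<\infty$ and $r>n-n_j$, and hence for every $r$ when there is a single dose.

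**Theorem 4.** *Suppose that $Y_j^0=y\in(0,\infty)$ is constant, and fix the parameters of the other doses. Let $\bar\mu_j$ be an estimator with finite expectation for all $\theta_j>0$. If its bias is $o\{\mathbb P(D_j=0)\}$ as $\theta_j\to\infty$, then its bias equals $-\sigma\mathcal E(\theta_jy)$ for every $\theta_j>0$.*

*Consequently, no estimator has absolute bias at most that of $\mu_j^\star$ for all $\theta_j$ and strictly smaller for some $\theta_j$.*

So exactly one bias function is negligible compared with the chance of seeing no deaths, and (3) attains it. The estimator itself is determined if the reported value may not depend on whichever of the two limits was not reached.

**Corollary 2.** *Consider one dose under the standard hybrid plan, with $n$ and $L<\infty$ fixed. Suppose that a rule reports $h_r(Y)$ if the study ends at the $r$th death and $h(D,Y)$ if it ends at $L$, where $h$ does not depend on $r$. Suppose that, for each $r=1,\dots,n$, the statistic $h_r(Y)$ is unbiased under type II censoring and the rule satisfies the hypotheses of Theorem 4. Then the rule equals $\mu^\star$ almost surely.*

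We next show that removing the bias does not cost efficiency. For $0<w<1$, put $\kappa(w)=-(1-w)\log(1-w)/w$.

**Theorem 5.** *Consider the standard hybrid plan with $k$ and $\sigma$ fixed. Suppose that $n_j\ge\eta n$, $r\ge\eta n$ and $\eta\le L\le\infty$ for some fixed $\eta>0$, and that $\boldsymbol\mu$ lies in a fixed compact set. There is $\alpha>0$ such that, uniformly as $n\to\infty$,*
$$
\mathbb E\boldsymbol\mu^\star-\boldsymbol\mu=O(e^{-\alpha n}),\qquad
\mathbb E\mathbf S^\star-\operatorname{Cov}(\boldsymbol\mu^\star)=O(e^{-\alpha n}),\qquad
\operatorname{Cov}(\boldsymbol\mu^\star)=\mathbf K^{-1}+O(n^{-2}).
$$
*Under type I censoring ($r=n$), with $L<\infty$ and $\boldsymbol\mu$ fixed and $w_j=\mathbb P(T_{ji}\le L)$,*
$$
\operatorname{Var}(\mu_j^\star)=\sigma^2\left[\frac1{n_jw_j}+\frac{\tfrac12-w_j+\{1-\kappa(w_j)\}^2}{(n_jw_j)^2}\right]+o(n^{-2}). \tag{8}
$$

Expression (8) coincides with the second-order variance of the Cox–Snell estimator in equation (13) of [3]; see Section S5. Under type I censoring, the two estimators therefore have the same variance through order $n^{-2}$.

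### 4.5 Comparison with the corrective approach

For type II censoring, the correction in [3] gives every subject the weight $r/n$, with derivative zero. This is right for a single dose. When deaths are pooled, however, only one dose supplies the final death, and the others are censored by it.

**Proposition 1.** *Consider the standard hybrid plan with $L=\infty$ and $r/n\to w\in(0,1)$. Let the number of doses $k$ be fixed, with equal group sizes and a fixed common scale, and put $m=r/k$. Then*
$$
m\,\mathbb E(\widehat\mu_j-\mu_j\mid D_j\ge1)\longrightarrow\sigma\{(1-1/k)\kappa(w)-\tfrac12\}.
$$

In this setting, equation (11) of [3] adds $\sigma/(2m)$ to the MLE. For $k\ge2$, it therefore leaves a bias of order $n^{-1}$. With five doses and 50% censoring, the leading bias is $0.055\,\sigma/m$ before that correction and $0.555\,\sigma/m$ after it. In this symmetric example the error affects the estimated survival scales but cancels from contrasts.

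### 4.6 Wald-type test

The pair (3) can be used directly in both steps of Section 3. When $D_j\ge1$,
$$
\widehat\mu_j-\mu_j^\star=\sigma\{\psi(D_j+1)-\log D_j-A_j\}. \tag{9}
$$
Since $0<\psi(d+1)-\log d<1/(2d)$ and $0\le A_j\le1/D_j$, we have $|\widehat\mu_j-\mu_j^\star|\le\sigma/D_j$. Also $s_j^\star=\sigma^2/D_j+O(D_j^{-2})$. Under the conditions of Theorem 5, the contrast statistics thus have the same limiting null distribution as those based on the MLE and the observed information.

## 5 Numerical study

Under type I censoring the bias (5) can be evaluated without simulation. Table 1 gives it for the censoring rates considered in [3]. For reference, the table also shows the first-order bias term of the MLE, $\sigma\{2\kappa(w_j)-1\}/(2n_jw_j)$.

| Censoring at dose $j$ | Estimator | $n_j=5$ | $n_j=10$ | $n_j=25$ |
|---|---|---|---|---|
| 10% | $\mu_j^\star$, exact | $-8.0\times10^{-7}$ | $-4.2\times10^{-12}$ | $-1.7\times10^{-27}$ |
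| | MLE, first order | $-0.054$ | $-0.027$ | $-0.011$ |
| 25% | $\mu_j^\star$, exact | $-1.2\times10^{-4}$ | $-6.4\times10^{-8}$ | $-2.5\times10^{-17}$ |
| | MLE, first order | $-0.010$ | $-0.005$ | $-0.002$ |
| 50% | $\mu_j^\star$, exact | $-7.3\times10^{-3}$ | $-1.2\times10^{-4}$ | $-1.6\times10^{-9}$ |
| | MLE, first order | $0.077$ | $0.039$ | $0.015$ |

*Table 1. Bias divided by $\sigma$ under type I censoring.*

Identity (4) can be checked by hand in a small pooled design. Take the standard hybrid plan with $n_1=2$, $n_2=1$, $r=2$ and $L=\infty$, and let $\theta_1=\theta_2=1$. The doses of the first two deaths are $(1,1)$, $(1,2)$ or $(2,1)$, each with probability $1/3$. The corresponding conditional means of $U_1(1)U_2(1)$ are $47/36$, $33/36$ and $28/36$, whose average is 1.

## 6 Concluding remarks

For Weibull lifetimes with known shape and one scale per dose, all bias other than that caused by doses without deaths can be removed in closed form. The correction uses the mean transformed lifetime of those who died and the dose, if any, at which the final death ended the study. The same quantities give the variance estimate.

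The results have several limits. The identities do not survive substitution of an estimated $\sigma$, and, unlike the expansions in [3], they do not cover continuous covariates. Theorem 4 compares bias functions over the whole parameter range, so another estimator may have smaller bias on a bounded range. Finally, our results concern moments of fixed linear combinations. We claim nothing about the finite-sample level of the MCP-step, about contrasts re-estimated from the data, or about the bias of the estimated minimum effective dose.

## References

1. Bretz F, Pinheiro JC, Branson M. Combining multiple comparisons and modeling techniques in dose-response studies. *Biometrics.* 2005;61:738–748.
2. Pinheiro J, Bornkamp B, Glimm E, Bretz F. Model-based dose finding under model uncertainty using general parametric models. *Statistics in Medicine.* 2014;33:1646–1661.
3. Diniz MA, Gallardo DI, Magalhães TM. Improved inference for MCP-Mod approach using time-to-event endpoints with small sample sizes. arXiv:2301.00325. 2023.
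4. Cox DR, Snell EJ. A general definition of residuals. *Journal of the Royal Statistical Society B.* 1968;30:248–275.
5. Firth D. Bias reduction of maximum likelihood estimates. *Biometrika.* 1993;80:27–38.
6. Pettitt AN, Kelly JM, Gao JT. Bias correction for censored data with exponential lifetimes. *Statistica Sinica.* 1998;8.
7. Shen Y, Yang Z. Bias-correction for Weibull common shape estimation. *Journal of Statistical Computation and Simulation.* 2015;85:3017–3046.
8. Makalic E, Schmidt DF. Maximum likelihood estimation of the Weibull distribution with reduced bias. arXiv:2209.14567. 2022.
9. Staudt P, Breitner L, Lange ZK, Dette H, Hasenauer J, Binder N. Bias correction for Weibull competing-risks models with sparse events: parameter and hazard performance. arXiv:2612.21211. 2026.
10. Epstein B, Sobel M. Life testing. *Journal of the American Statistical Association.* 1953;48:486–502.
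11. Childs A, Chandrasekar B, Balakrishnan N, Kundu D. Exact likelihood inference based on Type-I and Type-II hybrid censored samples from the exponential distribution. *Annals of the Institute of Statistical Mathematics.* 2003;55:319–330.
12. Su F. *Exact likelihood inference for multiple exponential populations under joint censoring.* PhD thesis, McMaster University; 2012.
13. Bartoszewicz J. Inadmissibility of two estimators of reliability in the exponential case. *Applicationes Mathematicae.* 1983;18:9–17.
14. Sengupta S. Unbiased estimation for two-parameter exponential distribution under time censored sampling. *Applicationes Mathematicae.* 2009;36:149–156.
15. Grassberger P. Entropy estimates from insufficient samplings. arXiv:physics/0307138. 2003.
16. Andersen PK, Borgan Ø, Gill RD, Keiding N. *Statistical Models Based on Counting Processes.* Springer; 1993.
17. Girshick MA, Mosteller F, Savage LJ. Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics.* 1946;17:13–23.
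18. Titchmarsh EC. *The Theory of Functions.* 2nd ed. Oxford University Press; 1939.
19. McDiarmid C. On the method of bounded differences. In: *Surveys in Combinatorics.* Cambridge University Press; 1989:148–188.

---

## Supplementary material: details about the corrections

### S1 One dose followed without stopping

Fix a dose, drop its index, and write $n$ for its size in this section. Fix $a\ge2$ and put
$$
g_d(s)=\frac{\Gamma(d)}{\Gamma(d+a)}(\theta s)^a,\qquad d\ge1,
$$
so that $g_d=(1+a/d)g_{d+1}$. Let $\tau_d$ be the calendar time of the $d$th observed death. For $1\le d\le n$, define
$$
G_d(t)=\mathbb E\big[g_d(Y(\tau_d));\,N(t)\ge d\big],\qquad
H_d(t)=\mathbb E\Big[g_{d+1}(Y(t))\Big\{1+\frac{aV(t)}{d\,Y(t)}\Big\};\,N(t)=d\Big].
$$
Also set $G_0=1$, $G_{n+1}=0$ and $H_0(t)=\mathbb E[g_1(Y(t)+Z/\theta);\,N(t)=0]$.

**Lemma S1.** *For $0\le d\le n$ and $0\le t\le\infty$, we have $H_d(t)=G_d(t)-G_{d+1}(t)$.*

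*Proof.* For a set $S$ of subjects, put
$$
B_S=\prod_{i\in S}[0,\ell_i(t)],\qquad C_S=\sum_{i\notin S}\ell_i(t),\qquad I_S[f]=\int_{B_S}f(|x|+C_S)\,dx,
$$
where $|x|=\sum_{i\in S}x_i$ and $I_\emptyset[f]=f(C_\emptyset)$. On the event that exactly the subjects in $S$ have been seen to die by time $t$, their transformed lifetimes $x$ have density $\theta^{|S|}e^{-\theta(|x|+C_S)}$ on $B_S$. On this event, $V(t)=|x|$ and $Y(t)=|x|+C_S$.

Each $\ell_i$ is locally absolutely continuous, and continuously differentiable outside a finite set. A dot denotes the derivative in $t$. On the face $x_i=\ell_i$ of $B_S$, the integrand of $I_S[f]$ is that of $I_{S\setminus i}[f]$. For $f\in C^1[0,\infty)$, this gives
$$
\dot I_S[f]=\dot C_S\,I_S[f']+\sum_{i\in S}\dot\ell_i\,I_{S\setminus i}[f]. \tag{S1}
$$
The divergence theorem for the vector field $x\,f(|x|+C_S)$ on $B_S$ gives
$$
I_S\big[\,|S|f+sf'\,\big]-C_S\,I_S[f']=\sum_{i\in S}\ell_i\,I_{S\setminus i}[f], \tag{S2}
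$$
where $sf'$ denotes the function $s\mapsto sf'(s)$.

Let $f_d(s)=g_d(s)e^{-\theta s}$. Summing over the subject $i$ who supplies the $d$th death, and over the set $R$ of those who died earlier, gives
$$
\dot G_d=\theta^d\sum_{|S|=d}\sum_{i\in S}\dot\ell_i\,I_{S\setminus i}[f_d]=\theta^d\sum_{|R|=d-1}\dot C_R\,I_R[f_d]. \tag{S3}
$$
In particular, $G_1=\theta\int_0^{C_\emptyset}f_1$. Since $H_0=\theta\int_{C_\emptyset}^\infty f_1$ and $\theta\int_0^\infty f_1=1$, the case $d=0$ follows.

Now let $d\ge1$, and put $q(s)=a f_{d+1}(s)/(d\cdot s)$. This function is in $C^1[0,\infty)$ because $a\ge2$. We have
$$
f_d=f_{d+1}+sq,\qquad f_{d+1}'=d\cdot q-\theta f_{d+1},
$$
and therefore
$$
f_d'+\theta f_{d+1}-q=d\cdot q+sq'. \tag{S4}
$$
The integrand of $H_d$ on $B_S$ is $\theta^d(f_{d+1}+|x|q)=\theta^d(f_d-C_Sq)$. Thus
$$
H_d=\theta^d\sum_{|S|=d}\{I_S[f_d]-C_SI_S[q]\}.
$$
Differentiate using (S1). Apply the first form of (S3) to $G_d$ and the second to $G_{d+1}$; the latter is also valid for $d=n$, since then $C_S=0$. We obtain
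$$
\theta^{-d}(\dot H_d-\dot G_d+\dot G_{d+1})
=\sum_{|S|=d}\dot C_S\big\{I_S[f_d'+\theta f_{d+1}-q]-C_SI_S[q']\big\}
-\sum_{|S|=d}C_S\sum_{i\in S}\dot\ell_i\,I_{S\setminus i}[q].
$$
By (S4) and (S2), the expression in braces equals $\sum_{i\in S}\ell_iI_{S\setminus i}[q]$. Writing $R=S\setminus i$, the right side becomes
$$
\sum_{|R|=d-1}I_R[q]\sum_{\substack{i,l\notin R\\ i\ne l}}(\ell_i\dot\ell_l-\dot\ell_i\ell_l).
$$
This is zero, because the inner summand is antisymmetric in $i$ and $l$.

The functions $H_d,G_d,G_{d+1}$ are locally absolutely continuous and vanish at $t=0$. This proves the lemma for finite $t$. The processes $N,Y,V$ are eventually constant and $Y(t)\le\sum_iX_i$, so dominated convergence gives the case $t=\infty$. ∎

### S2 Proof of Theorem 1

We sum over the ways in which the death counts can meet the stopping boundary, in the spirit of the lattice arguments of Girshick et al. [17]. First let all $a_j\ge2$. Write $G_{j,d}$ and $H_{j,d}$ for the functions of Section S1 at dose $j$ with exponent $a_j$. Let $\mathbf 1_j$ be the $j$th unit vector, and put
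$$
H_{\mathbf d}=\prod_jH_{j,d_j},\qquad F_{j,\mathbf d}=\dot G_{j,d_j}\prod_{l\ne j}H_{l,d_l}.
$$
Each $F_{j,\mathbf d}$ is nonnegative and integrable on $(0,\infty)$, and it vanishes if $d_j$ is $0$ or $n_j+1$. Lemma S1 and the product rule give
$$
H_{\mathbf d}(t)=1\{\mathbf d=\mathbf 0\}+\sum_j\int_0^t(F_{j,\mathbf d}-F_{j,\mathbf d+\mathbf 1_j}),\qquad 0\le t\le\infty. \tag{S5}
$$

Almost surely, the calendar times of death are distinct and differ from all the values of $b$. Because $b$ is nonincreasing, the study ends with counts $\mathbf d$ exactly when one of the following disjoint events occurs:

- $\mathbf N(b(\mathbf d))=\mathbf d$. Then $\tau=b(\mathbf d)$, and the study is not ended by a death.
- For some $j$, the process $\mathbf N$ jumps from $\mathbf d-\mathbf 1_j$ to $\mathbf d$ at a time between $b(\mathbf d)$ and $b(\mathbf d-\mathbf 1_j)$. Then that death ends the study, and $U_j(a_j)=g_{d_j}(Y_j)$.

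In either case, monotonicity of $b$ ensures that the study has not ended earlier. The unstopped processes at different doses are independent, so
$$
\mathbb E\prod_jU_j(a_j)=\sum_{\mathbf d}H_{\mathbf d}(b(\mathbf d))+\sum_j\sum_{\mathbf d:\,d_j\ge1}\int_{b(\mathbf d)}^{b(\mathbf d-\mathbf 1_j)}F_{j,\mathbf d},
$$
where the sums run over $0\le d_l\le n_l$. Substituting (S5), this equals
$$
1+\sum_j\left\{\sum_{\mathbf d:\,d_j\ge1}\int_0^{b(\mathbf d-\mathbf 1_j)}F_{j,\mathbf d}-\sum_{\mathbf d:\,d_j<n_j}\int_0^{b(\mathbf d)}F_{j,\mathbf d+\mathbf 1_j}\right\}.
$$
The two inner sums agree after a shift of index. This proves (4) when all $a_j\ge2$.

To extend the range, note that $0\le A_j\le1$ and
$$
\min\{Z_j/\theta_j,\ \min_iX_{ji}\}\le Y_j^\circ\le Z_j/\theta_j+\sum_iX_{ji}.
$$
The lower bound is exponential and the upper bound is gamma, and the bounds for different doses are independent. Hence $\prod_jU_j(a_j)$ has an integrable majorant on each compact subset of $\{\operatorname{Re}a_j>-1\text{ for all }j\}$. Its expectation is holomorphic there. The identity theorem, applied one variable at a time, gives (4) on the whole region. ∎

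### S3 Proofs of Theorems 2 and 3 and Corollary 1

Put
$$
\xi_j=\log(\theta_jY_j^\circ)-\psi(D_j+1)+A_j.
$$
Then $U_j(0)=1$, $U_j'(0)=\xi_j$ and $U_j''(0)=\xi_j^2-s_j^\star/\sigma^2$. The majorant above and Cauchy's formula allow us to differentiate (4) under the expectation at the origin. This gives
$$
\mathbb E\xi_j=0,\qquad \sigma^2\mathbb E\xi_j^2=\mathbb Es_j^\star,\qquad \mathbb E\xi_j\xi_l=0\quad(j\ne l). \tag{S6}
$$
By (1) and $\mu_j=-\sigma\log\theta_j$,
$$
\mu_j^\star-\mu_j=\sigma(\xi_j-\rho_j),\qquad \rho_j=1\{D_j=0\}\log(1+Z_j/z_j). \tag{S7}
$$
Moreover $\mathbb E\rho_j^2=\varepsilon_j^2$, which is finite by (2).

For $\varphi(u)=\gamma+\log u$, and also for $\varphi(u)=(\gamma+\log u)^2$, integration by parts gives
$$
e^{-z}\,\mathbb E\{\varphi(z+Z_j)-\varphi(z)\}=\int_z^\infty\varphi'(u)e^{-u}\,du .
$$
Condition on the other doses and use (1). The first choice of $\varphi$ gives $\mathbb E\rho_j=\mathbb E\,\mathcal E(z_j)$, which proves (5).

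On $\{D_j=0\}$ we have $\xi_j=\gamma+\log(z_j+Z_j)$ and $\xi_j-\rho_j=\gamma+\log z_j$. The second choice of $\varphi$ therefore evaluates $\mathbb E\{\xi_j^2-(\xi_j-\rho_j)^2\}$, which proves (6).

By (S6), $\sigma^2\mathbb E(\mathbf c^\top\boldsymbol\xi)^2=\mathbb E\,\mathbf c^\top\mathbf S^\star\mathbf c$. So (7) follows from (S7) and Minkowski's inequality. If a death at dose $j$ is guaranteed, then $\rho_j=0$ almost surely, which gives the remaining assertions of both theorems.

For Corollary 1, set the other exponents to zero and let $a_j\downarrow-1$. Then
$$
U_j(a_j)\to \frac{D_j(1-A_j)}{\theta_jY_j},
$$
including on $\{D_j=0\}$, where $1/\Gamma(1+a_j)\to0$. For $-1<a_j\le0$, $U_j(a_j)$ is at most a constant times $1+1/Y_j$. Let $X_{(2)}$ be the second smallest of all the transformed lifetimes. Since $r\ge2$ and $n_j\ge2$, we have $Y_j\ge\min(L^{1/\sigma},X_{(2)})$. As $\mathbb P(X_{(2)}\le x)=O(x^2)$ when $x\to0$, the variable $1/Y_j$ is integrable, and dominated convergence applies. ∎

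### S4 Proofs of Theorem 4 and Corollary 2

Write $\theta$ for $\theta_j$. Deaths can only bring the closing date forward and reduce exposure, so $Y_j\le y$. Taking the likelihood ratio with respect to $\theta=1$,
$$
\Phi(\theta):=e^{\theta y}\,\mathbb E_\theta(\bar\mu_j-\mu_j^\star)
=\mathbb E_{1}\big[(\bar\mu_j-\mu_j^\star)\,e^{Y_j}\,\theta^{D_j}e^{\theta(y-Y_j)}\big].
$$
The right side defines an entire function of $\theta$. For some constant $M$, it satisfies
$$
|\Phi(\theta)|\le M(1+|\theta|)^{n_j}\exp\{y\max(\operatorname{Re}\theta,0)\}. \tag{S8}
$$
Since $\mathbb P(D_j=0)=e^{-\theta y}$, the hypothesis and (5) show that $\Phi(\theta)\to0$ as $\theta\to+\infty$ along the real axis.

We use the Phragmén–Lindelöf theorem [18, Chapter V] in the following form. If a function is holomorphic on a closed quadrant, is $O(e^{C|\theta|})$ there for some $C$, and is bounded on both edges, then it is bounded on the quadrant. This applies to $\Phi(\theta)/(1+\theta)^{n_j}$ on each quadrant of the right half-plane. Together with (S8) on the left half-plane, it shows that $\Phi$ has polynomial growth on $\mathbb C$.

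By Liouville's theorem, $\Phi$ is a polynomial. It tends to zero along the positive axis, so it vanishes identically, and the two estimators have the same bias. The last assertion of Theorem 4 follows because $\mathcal E(\theta y)=o(e^{-\theta y})$.

For Corollary 2, the exposure at the $r$th death has a gamma distribution with shape $r$ and rate $\theta$ [10]. This family is complete, so $h_r(s)=\sigma\{\log s-\psi(r)\}$ for almost every $s$. Thus the rule agrees with $\mu^\star$ when the study ends at a death.

When the study ends at $L$, we have $V=Y-(n-D)L^{1/\sigma}$. Hence $\mu^\star=h^\star(D,Y)$ for a function $h^\star$ that does not depend on $r$. Theorem 4 gives
$$
\mathbb E_\theta\big[(h-h^\star)(N(L),Y(L));\,N(L)<r\big]=0,\qquad \theta>0,\quad r=1,\dots,n.
$$
Taking differences in $r$, the same holds on each event $\{N(L)=d\}$ with $d<n$. That expectation is $\theta^d$ times the Laplace transform of $(h-h^\star)(d,s)\,\nu_d(ds)$, where $\nu_d$ is equivalent to the law of $Y(L)$ on the event and does not depend on $\theta$. Uniqueness of Laplace transforms gives $h=h^\star$ almost surely. ∎

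### S5 Proofs of Theorem 5 and Proposition 1

Let $m_j=\mathbb ED_j$. Choose $t_0\in(0,\eta]$ such that $\mathbb P(T_{ji}\le t_0)\le\eta/2$ at every dose, throughout the compact parameter set. For any given subject, Markov's inequality shows that fewer than $r$ of the others die by $t_0$ with probability at least $1/2$. Hence
$$
m_j\ge \tfrac12 n_j\,\mathbb P(T_{j1}\le t_0)\ge\alpha_0n
$$
for some fixed $\alpha_0>0$.

When one lifetime varies and the others are fixed, the set of observed deaths takes at most two values. These differ by adding that subject and deleting at most one other. So $D_j$ changes by at most 1, and the bounded differences inequality [19] gives
$$
\mathbb P(|D_j-m_j|\ge x)\le2e^{-2x^2/n}. \tag{S9}
$$
In particular, $\mathbb P(D_j<m_j/2)$ is exponentially small, and $\mathbb E|D_j-m_j|^p=O(n^{p/2})$ for each fixed $p>0$.

On $\{D_j=0\}$ we have $Y_j\ge\min(\eta^{1/\sigma},X_{(1)})$. The overall minimum $X_{(1)}$ is exponential with rate $O(n)$. The Cauchy–Schwarz inequality therefore gives
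$$
\mathbb E\rho_j^2\le\mathbb P(D_j=0)^{1/2}\,O(\log^2n),
$$
which is exponentially small. Since $\mathbb E\xi_j^2\le\pi^2/6$, the first two claims of Theorem 5 follow from (S6) and (S7).

The variable $s_j^\star$ is bounded, so we may compute its mean on $\{D_j\ge m_j/2\}$ at exponentially small cost. On that event,
$$
\frac{s_j^\star}{\sigma^2}=\frac1{D_j}+\frac{(D_jA_j)^2-\frac12}{D_j^2}+O(n^{-3})
$$
and
$$
\frac1{D_j}=\frac1{m_j}-\frac{D_j-m_j}{m_j^2}+\frac{(D_j-m_j)^2}{m_j^3}-\frac{(D_j-m_j)^3}{m_j^3D_j}.
$$
Using (S9) and $0\le D_jA_j\le1$, we obtain
$$
\frac{\mathbb Es_j^\star}{\sigma^2}=\frac1{m_j}+\frac{\operatorname{Var}(D_j)/m_j+\mathbb E(D_jA_j)^2-\frac12}{m_j^2}+O(n^{-5/2}).
$$
This proves the third claim.

Under type I censoring, $D_j$ is binomial, so $m_j=n_jw_j$ and $\operatorname{Var}(D_j)/m_j=1-w_j$. Also $D_jA_j=V_j/Y_j$, which tends in probability to $1-\kappa(w_j)$ by the law of large numbers. This proves (8).

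To compare with equation (13) of [3], write $w=w_j$ and $\kappa=\kappa(w_j)$. In the notation of that paper, $\sigma w'=-\kappa w$. For the Cox–Snell estimator, the entries of its matrices at dose $j$ are
$$
\sigma^2\Delta^{(1)}=w-2+2\kappa,\qquad \sigma^2\Delta^{(2)}=6\kappa^2-2\kappa-1,\qquad \sigma^2\Delta^{(3)}=2\kappa^2-\kappa.
$$
Hence
$$
2\sigma^2\Delta=\sigma^2\{-\Delta^{(1)}+\tfrac12\Delta^{(2)}-\Delta^{(3)}\}=\tfrac12-w+(1-\kappa)^2,
$$
which is the coefficient in (8).

For Proposition 1, symmetry gives $m_j=m$ and shows that the final death occurs at dose $j$ with probability $1/k$. The stopping time converges in probability to the $w$-quantile of the common lifetime distribution. The monotone processes $V_j(t)/n_j$ and $Y_j(t)/n_j$ converge to continuous limits, so $V_j/Y_j\to1-\kappa(w)$ in probability. Therefore
$$
\mathbb E(D_jA_j)\longrightarrow \frac1k+\Big(1-\frac1k\Big)\{1-\kappa(w)\}.
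$$
By Theorem 5 and the Cauchy–Schwarz inequality, $\mathbb E(\mu_j^\star-\mu_j\mid D_j\ge1)$ is exponentially small. Finally, (9), (S9) and $\psi(d+1)-\log d=1/(2d)+O(d^{-2})$ give
$$
m\,\mathbb E(\widehat\mu_j-\mu_j\mid D_j\ge1)=\sigma\{\tfrac12-\mathbb E(D_jA_j)\}+o(1),
$$
which has the stated limit. ∎
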